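\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Minimal depth of nested saturation feedbacks for multiple integrators under variable sampling, disturbances or rate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many nested saturations are needed to stabilize a chain of $n$ integrators globally. The gains are arbitrary, and the saturations are Lipschitz and constant for large arguments. If the feedback must work in sample-and-hold, with periods varying freely in some interval of positive length, the minimal number is exactly $\lceil n/2\rceil$. If it must keep the state bounded under small vanishing input disturbances, the minimal number is exactly $n$. It is also $n$ if the control must have a bounded rate. The first two results extend to every depth the known obstructions for a single saturation.
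\end{abstract}

\section{Introduction}

Every actuator has a limited range, and this restricts both the plants that can be stabilized and the feedback laws that can do it. The plants are well understood: bounded inputs suffice for a linear system exactly when it is stabilizable and has no exponentially unstable mode \cite{SSY}. Much less is known about how complicated the feedback has to be.

The basic test case is the chain of $n$ integrators. One saturation of a linear feedback is enough for $n\le2$. Fuller \cite{Fuller} and Sussmann and Yang \cite{SY} proved that it is not enough for $n\ge3$. Teel \cite{Teel} solved the stabilization problem by nesting $n$ saturations. Designs built from second order blocks, such as that of Zhou and Duan \cite{ZD}, assign two integrators to each saturation and so use $\lceil n/2\rceil$ of them.

An implementation brings further requirements. Karafyllis and Krstic \cite{KK} designed bounded feedbacks that tolerate an uncertain sampling schedule. The response of the saturated double integrator to disturbances was studied in \cite{Chitour01}, and Shi and Saberi \cite{ShiSaberi} showed that, under linear feedback, arbitrarily small disturbances destroy its input-to-state stability. Laporte, Chaillet and Chitour \cite{LCC} proved that $n$ nested saturations, each constant for large arguments, can keep the control and its first $p$ derivatives below prescribed values. They treated general linear systems in \cite{LCC2}.

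In this paper, we study how far the depth $n$ in \cite{LCC} can be reduced. Under variable sampling it can be brought down to $\lceil n/2\rceil$ and no further. Under small disturbances, or under a rate constraint, no level can be removed. The bound for rate constraints is elementary, and the other two are the main contribution. The earlier obstructions known to us concern a single saturation, and do not exclude that two levels could handle every $n$. The difficulty is that, with arbitrary gains, the outer levels need never reach their linear zones. They form a nonlinear system whose attractors are unknown. We show that, whatever these attractors are, this system stays bounded and acts on the remaining integrators like a relay on average.

Section \ref{sec:main} contains the definitions and the results, and Section \ref{sec:proof} contains the proofs. Section \ref{sec:ex} illustrates them on the triple integrator. Section \ref{sec:concl} lists open questions.

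\medskip
\textbf{Notations.} The Euclidean norm is $|\cdot|$ and the canonical basis vectors are $e_i$. The matrix $J_n$ has ones on its superdiagonal and zeros elsewhere, and $A_r:=J_r^T$. The letter $C$ stands for positive constants that may change from line to line. Inputs are measurable and differential equations hold almost everywhere.

\section{Statement of the main results}\label{sec:main}

For $n\ge1$, we consider the multiple integrator
\begin{equation}\label{sys}
\dot x=J_nx+e_nu .
\end{equation}
It is convenient to count the integrators from the input. We set $y_j:=x_{n+1-j}$ and $y_0:=u$, so that \eqref{sys} reads
\begin{equation}\label{sysy}
\dot y_j=y_{j-1},\qquad 1\le j\le n .
\end{equation}
The \emph{order} of a linear form of the state is the largest $j$ such that it depends on $y_j$. The zero form has order $0$.

\begin{defi}
A \emph{limiter} is a Lipschitz function $\R\to\R$ that is constant on $(-\infty,-S]$ and on $[S,\infty)$ for some $S>0$. A \emph{saturation} is an odd limiter $\sigma$ that is linear near $0$ and satisfies $s\sigma(s)>0$ for $s\ne0$. A \emph{nested feedback of depth $m$} is a function
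\begin{equation}\label{nested}
\nu(x)=\mu_1\Big(k_1^Tx+\mu_2\big(k_2^Tx+\dots+\mu_m(k_m^Tx)\big)\Big),
\end{equation}
where the $\mu_i$ are limiters and $k_i\in\R^n$. Let $r_i$ be the largest order among $k_1^Tx,\dots,k_i^Tx$, and let $r_0:=0$. The \emph{gaps} of \eqref{nested} are the integers $g_i:=r_i-r_{i-1}\ge0$.
\end{defi}

Levels are numbered from the outside, and $g_i$ counts the integrators newly reached by level $i$. A limiter need not be odd, monotone or sign preserving. For $p\ge1$, the class $\mathcal S(p)$ of \cite{LCC} consists of the saturations of class $C^p$.

Given $\Delta\subset(0,\infty)$, a \emph{$\Delta$-trajectory} is a solution of \eqref{sys} with $u(t)=\nu(x(t_l))$ on $[t_l,t_{l+1})$, where the sampling instants satisfy $t_0=0$, $t_{l+1}-t_l\in\Delta$ and $t_l\to\infty$.

\begin{defi}
We say that a nested feedback $\nu$
\begin{itemize}
\item \emph{tolerates sampling} if there are $0<\delta_1<\delta_2$ and $\varrho>0$ such that every $[\delta_1,\delta_2]$-trajectory satisfies $\limsup_{t\to\infty}|x(t)|\le\varrho$;
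\item \emph{tolerates disturbances} if there is $\delta>0$ such that every solution of \eqref{sys} with $u=\nu(x)+d(t)$ is bounded on $[0,\infty)$ whenever $|d|\le\delta$ and $d(t)\to0$;
\item \emph{has bounded rate} if $t\mapsto\nu(x(t))$ is Lipschitz along every solution of \eqref{sys} with $u=\nu(x)$, with a constant independent of the solution.
\end{itemize}
\end{defi}

The first two requirements do not ask for convergence to the origin, and $\delta_2$, $\delta_2-\delta_1$ and $\delta$ may be as small as the designer wishes. The third holds for every $p$-bounded feedback in the sense of \cite{LCC} with $p\ge1$.

\begin{theo}\label{th:lower}
Let $\nu$ be a nested feedback of depth $m$ for System \eqref{sys}.
\begin{itemize}
\item[(i)] If $\nu$ tolerates sampling, then $r_m=n$ and all gaps are at most $2$. Hence $m\ge\lceil n/2\rceil$.
\item[(ii)] If $\nu$ tolerates disturbances, then $r_m=n$ and all gaps are at most $1$. Hence $m\ge n$.
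\item[(iii)] If $\nu$ has bounded rate and makes the origin globally asymptotically stable, then $k_1,\dots,k_m$ span $\R^n$. Hence $m\ge n$.
\end{itemize}
\end{theo}

Theorem 1 of \cite{LCC} shows that the bound in (iii) is attained. The next result does the same for (i) and (ii). Its construction follows \cite{Teel,ZD}. What has to be checked is that second order blocks survive sampling.

\begin{theo}\label{th:upper}
Let $n=g_1+\dots+g_m$ with $g_i\in\{1,2\}$, let $R_0>0$, and let $\sigma_1,\dots,\sigma_m$ be saturations. There are real numbers $a_i$ and vectors $k_i$ such that the feedback \eqref{nested} with $\mu_i=a_i\sigma_i$ has gaps $g_1,\dots,g_m$, satisfies $|\nu|\le R_0$, and makes the origin globally asymptotically stable. Moreover, for some $\delta>0$, all its $(0,\delta]$-trajectories converge to the origin. If all $g_i$ equal $1$, it also tolerates disturbances.
\end{theo}

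\begin{remark}
Item (ii) has a consequence for $\tanh$, $\arctan$ and all other continuous functions with finite limits at $\pm\infty$. These are uniformly continuous and are uniform limits of limiters. A feedback \eqref{nested} built from them is therefore within $\delta/2$ of one built from limiters. So, if $m<n$, then for every $\delta>0$ some disturbance with $|d|\le\delta$, not necessarily vanishing, produces an unbounded solution.
\end{remark}

\begin{remark}\label{rem:ideal}
The proof of (i) uses the freedom to choose the sampling instants. We do not decide whether a depth $m<n/2$ can give global asymptotic stability in ideal continuous time. By (i), such a feedback would fail under arbitrarily fast sampling with arbitrarily small jitter.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{Technical lemmas}

The first lemma says that a large state spends little time in a strip defined by a form of full order.

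\begin{lem}\label{lem:strip}
Let $h_0$ be a linear form of order $r\ge1$ on $\R^r$, and let $U,C_0,T,\eta>0$. There is $R$ such that, for every solution of $\dot\xi=A_r\xi+e_1u$ with $|u|\le U$ and $|\xi(0)|\ge R$, the set $\{t\in[0,T]:|h_0(\xi(t))|\le C_0\}$ has measure at most $\eta$.
\end{lem}

\begin{proof}
Otherwise there are solutions $\xi_l$ violating the conclusion, with $|\xi_l(0)|\to\infty$ and $\xi_l(0)/|\xi_l(0)|\to v$. The functions $h_0(\xi_l(t))/|\xi_l(0)|$ converge uniformly on $[0,T]$ to the polynomial $P(t):=h_0(e^{tA_r}v)$. Hence $\{t\in[0,T]:|P(t)|\le\eps\}$ has measure at least $\eta$ for all $\eps>0$, and $P=0$. But if $v_j$ is the first nonzero entry of $v$, the coefficient of $t^{r-j}$ in $P$ is $h_0(e_r)v_j/(r-j)!\ne0$.
\end{proof}

The second lemma is the source of instability. Sign arguments of this kind are classical in oscillation theory, see \cite{KC}.

\begin{lem}\label{lem:arch}
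Let $g\ge3$ and $c>0$. Let $Z\in C^{g-1}([0,\infty))$, with $Z^{(g-1)}$ Lipschitz and $Z^{(g)}\le-c$ almost everywhere on $\{Z>0\}$. Assume that $Z(0)=0$ and that $Z'(0),\dots,Z^{(g-1)}(0)$ are nonnegative and not all zero. Then there is $T>0$ such that
\[
Z(T)=0,\qquad Z^{(j)}(T)<0\quad(1\le j\le g-1),\qquad |Z'(T)|>Z'(0).
\]
\end{lem}

\begin{proof}
By Taylor's formula, $Z>0$ just after $0$. As long as this lasts, $Z$ lies below a polynomial with leading term $-cs^g/g!$. So $Z$ has a first positive zero $T$.

Set $s_g:=0$. For $j=g-1,\dots,1$, we find successively $s_j\in[s_{j+1},T]$ such that $Z^{(j)}\ge0$ on $[0,s_j]$ and $Z^{(j)}<0$ on $(s_j,T]$. This is possible because $Z^{(j)}$ starts from a nonnegative value, is nondecreasing on $[0,s_{j+1}]$, and is strictly decreasing on $[s_{j+1},T]$. Since $Z$ returns to zero, $s_1<T$. Thus all $Z^{(j)}(T)$ are negative, and $Z''(s_2)=0$.

The function $Q:=(Z')^2-2ZZ''$ satisfies $Q'=-2ZZ'''>0$ almost everywhere on $(s_2,T)$. Therefore
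\[
Z'(T)^2=Q(T)>Q(s_2)=Z'(s_2)^2\ge Z'(0)^2 .\qedhere
\]
\end{proof}

The third lemma is used only for Theorem \ref{th:upper}. As in \cite{Chitour21}, we follow a Lyapunov function over time windows that grow with the state.

\begin{lem}\label{lem:block}
Let $\sigma$ be a saturation that is constant beyond $S$, let $g\in\{1,2\}$, and let $\beta>0$. Write $z:=q$ if $g=1$ and $z:=q+\dot q$ if $g=2$. For all small $\eta>0$, the following holds. Suppose that
\begin{equation}\label{block}
q^{(g)}(t)=-\sigma\big(z(\tau(t))+\omega(t)\big)+f(t),\qquad t\ge0,
\end{equation}
with $\max(0,t-\eta)\le\tau(t)\le t$ and $|\omega|,|f|\le\eta$. If $g=2$, suppose also that $\int_I|f|\le\eta$ for every interval $I$ on which $|z|\ge S+1$. Then $\limsup_{t\to\infty}(|q|+|z|)\le\beta$.
\end{lem}

\begin{proof}
Write $q^{(g)}=-\sigma(z)+\phi$. Constants below do not depend on $\eta\le1$, and $|\phi|\le C$. If $g=1$, then $|\phi|\le C\eta$, and the result follows from $\inf_{s\ge\beta/2}\sigma(s)>0$.

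Let $g=2$. Then $|\phi|\le C\eta(1+|\dot q|)$, and $V:=\dot q^2/2+\int_0^z\sigma$ satisfies
\begin{equation}\label{Vdot}
\dot V=-\sigma(z)^2+\phi\,(\dot q+\sigma(z)).
\end{equation}
Suppose that $V(t)=\rho^2$ is large, and let $I:=[t,t+\theta\rho]$ with $\theta>0$ small and fixed. Since $|\dot V|\le C(1+\sqrt V)$, we have $\rho^2/2\le V\le2\rho^2$ on $I$. If $|z|<S+1$ at some time in $I$, then $\dot q^2\ge\rho^2-C$ at that time. As $\ddot q$ is bounded, $\dot z$ then keeps its sign and $|\dot z|\ge\rho/2$ throughout $I$.

So the part of $I$ where $|z|<S+1$ is empty or is an interval of length at most $C/\rho$. On each of the at most two remaining intervals, $\phi=f$ except during the first $\eta$ units of time. Hence $\int_I|\phi|\le C(\eta+1/\rho)$, and \eqref{Vdot} gives
\[
V(t+\theta\rho)-V(t)\le-\sigma(S)^2\theta\rho+C(\eta\rho+1)\le-1
\]
for $\eta$ small and $\rho\ge\rho_0$, where $\rho_0$ does not depend on $\eta$. Every solution therefore enters the compact set $\{V\le\rho_0^2\}$.

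For $\phi=0$, the origin is globally asymptotically stable by \eqref{Vdot} and LaSalle's principle. Given $\beta'\in(0,\rho_0^2)$, choose $T>0$ such that the unperturbed solutions starting in $\{V\le\rho_0^2\}$ satisfy $V\le\beta'/2$ from time $T$ on. For small $\eta$, Gronwall's lemma shows that $V(t)\le\rho_0^2$ implies $V\le\beta'$ on $[t+T,t+2T]$. Iterating gives $\limsup V\le\beta'$, and it remains to take $\beta'$ small.
\end{proof}

\subsection{Intermediate results}\label{sec:inter}

We fix a nested feedback and a level $i$ with $g:=g_i\ge2$, and we split the feedback at that level. Let $r:=r_{i-1}$ and
\[
\xi:=(y_1,\dots,y_r),\qquad Y:=y_{r+g},\qquad\text{so that}\quad \dot\xi=A_r\xi+e_1u,\quad Y^{(g)}=y_r .
\]
When $r=0$, the vector $\xi$ is empty and conditions on it are void. Let $w(y)$ be the output of $\mu_i$ in \eqref{nested}, and let $W$ be the range of $\mu_i$. The levels outside $\mu_i$ see only $\xi$ and $w$, so
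\[
\nu=F(\xi,w(y))
\]
for a Lipschitz function $F$ on $\R^r\times W$, bounded by some $U>0$.

Since limiters are bounded and are constant for large arguments, there is $C_0>0$ with the two following properties.
\begin{itemize}
\item[(A)] There are $w_+,w_-\in W$ and a form $h=Y+\sum_{1\le j<r+g}c_jy_j$ such that $w(y)=w_\pm$ whenever $\pm h(y)\ge C_0$.
\item[(B)] If $r\ge1$, there is a form $h_0$ of order $r$ such that $F(\xi,w)$ does not depend on $w$ whenever $|h_0(\xi)|\ge C_0$.
\end{itemize}
Indeed, $h$ is a multiple of $k_i^Tx$, and $h_0$ is any form $k_j^Tx$ of order $r$ with $j<i$.

The next two propositions hold in two settings. In the sampled setting, a \emph{trajectory} is a $[\delta_1,\delta_2]$-trajectory, for fixed $0<\delta_1<\delta_2$. In the continuous setting, it is a solution with $u=\nu(x)$, and every time counts as a sampling instant. A \emph{$\pm$-frozen trajectory} is a solution $(\xi,y_{r+1})$ of the first $r+1$ equations of \eqref{sysy} under the feedback $F(\xi,w_\pm)$, applied in the same setting.

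Frozen trajectories have the following compactness property. Any sequence of $+$-frozen trajectories with bounded initial states has a subsequence converging locally uniformly to a $+$-frozen trajectory. To see this, make the initial state and, in the sampled setting, each sampling period converge.

\begin{propo}\label{prop:drift}
Assume that all trajectories are bounded, and let $M>0$. There are $c,c'>0$ such that every $\pm$-frozen trajectory with $|\xi|\le M$ on $[0,t]$ satisfies
\[
\pm\big(y_{r+1}(t)-y_{r+1}(0)\big)\le c'-ct .
\]
\end{propo}

\begin{proof}
We treat the sign $+$. Let $M_1:=\max(M,U)$, which bounds $|\dot y_{r+1}|$ while $|\xi|\le M$. We claim that there is $T$ such that every $+$-frozen trajectory with $|\xi|\le M$ on $[0,T]$ satisfies $y_{r+1}(s)\le y_{r+1}(0)-1$ at some sampling instant $s\le T$.

If not, normalize $y_{r+1}(0)=0$ and let $T\to\infty$. By compactness, we obtain a $+$-frozen trajectory on $[0,\infty)$ with $|\xi|\le M$ and with $y_{r+1}$ bounded below. After adding a constant, $y_{r+1}\ge1$. Define $y_{r+2},\dots,y_n$ by successive integrations. They all tend to $+\infty$. The inequality $\frac{d}{dt}y_{r+1}^2\le2M_1\dot y_{r+2}$ gives $y_{r+1}=o(y_{r+2})$, and l'H\^opital's rule then gives $y_j=o(y_{j+1})$ for $r<j<n$. Thus $h(y(t))\to+\infty$. By (A), this curve is a trajectory from some sampling instant on. It is unbounded, and this contradiction proves the claim.

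Now apply the claim repeatedly on $[0,t]$, until less than $T$ units of time remain. The process stops, since each application uses at least $1/M_1$ units of time, and it takes at least $t/T-1$ applications. The result follows with $c=1/T$ and $c'=1+M_1T$.
\end{proof}

\begin{propo}\label{prop:three}
Let $g\ge3$. Assume that there is $M>0$ such that, from every initial state with $\xi=0$, some trajectory satisfies $|\xi(t)|\le M$ for all $t\ge0$. Then some trajectory is unbounded.
\end{propo}

\begin{proof}
Suppose that all trajectories are bounded, so that Proposition \ref{prop:drift} applies. Call \emph{crossing} a time at which $Y=0$ and $\dot Y,\dots,Y^{(g-1)}$ are all positive or all negative. We claim that there is $P>0$ such that, on any trajectory with $|\xi|\le M$, a crossing with $|\dot Y|\ge P$ is followed by a crossing at which $|\dot Y|$ is larger by at least $1$.

Otherwise there are such trajectories $y^l$, with crossings $\theta_l$ that are not followed in this way, and with $|\dot Y_l(\theta_l)|\to\infty$. We may assume that the derivatives at $\theta_l$ are positive, the other case being symmetric. Set
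\[
\rho_l:=\max_{1\le j<g}Y_l^{(j)}(\theta_l)^{1/(g-j)}\to\infty,\qquad
Z_l(s):=\rho_l^{-g}\,Y_l(\theta_l+\rho_ls).
\]
The numbers $Z_l^{(j)}(0)$, $1\le j<g$, are positive with maximum $1$, and $|Z_l^{(g)}|\le\max(M,U)$. A subsequence therefore converges in $C^{g-1}$ on compact sets to some $Z$. Since $\xi$ is bounded, the form of $h$ in (A) shows that $\rho_l^{-g}h(y^l(\theta_l+\rho_ls))\to Z(s)$ locally uniformly.

Let $Z>0$ on $[s_1,s_2]$. For large $l$, we have $h\ge C_0$ on the corresponding time interval. So $y^l$ is $+$-frozen there, from the first sampling instant on. Proposition \ref{prop:drift} bounds the increment of $y^l_{r+1}=\rho_lZ_l^{(g-1)}$ over this interval by $C-c\rho_l(s_2-s_1)$. In the limit,
\[
Z^{(g-1)}(s_2)-Z^{(g-1)}(s_1)\le-c(s_2-s_1).
\]
Thus Lemma \ref{lem:arch} applies to $Z$ and provides a simple zero $T$. For large $l$, the function $Z_l$ has a zero close to $T$, which gives a crossing. At this crossing, $|\dot Y_l|$ exceeds $\dot Y_l(\theta_l)$ by
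\[
\rho_l^{g-1}\big(|Z'(T)|-Z'(0)+o(1)\big)\ge1 .
\]
This contradiction proves the claim.

Finally, take a trajectory with $|\xi|\le M$ starting from $\xi=0$, $Y=0$ and $\dot Y=\dots=Y^{(g-1)}=P$. By the claim, $\dot Y$ is unbounded along it.
\end{proof}

The remaining two propositions concern the continuous setting. They use small disturbances to join and to close up pieces of trajectories, an idea that comes from chain recurrence \cite{Conley}. Let $K$ be the set of points that can be reached from $\xi=0$ by
\begin{equation}\label{free}
\dot\xi=A_r\xi+e_1F(\xi,\bar w(t)),
\end{equation}
where $\bar w$ is any measurable function with values in $W$. Along a trajectory, frozen or not, $\xi$ cannot leave $K$.

\begin{propo}\label{prop:K}
If $\nu$ tolerates disturbances, then $K$ is bounded.
\end{propo}

\begin{proof}
Suppose that $K$ is unbounded, so that $r\ge1$, and let $\eta>0$. Choose radii $\rho_1<\rho_2<\cdots$ tending to infinity, such that a solution of \eqref{free} needs at least one unit of time to go from norm $\rho_j$ to norm $\rho_{j+1}$.

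For each $l$, take a solution of \eqref{free} from $0$, stopped when its norm first reaches $\rho_l$. For $j\le l$, let $b_{l,j}$ be its last point of norm $\rho_j$. Along a diagonal subsequence, $b_{l,j}\to b_j$ for every $j$. Choose $l_j>j$ such that $b_{l_j,j}$ and $b_{l_j,j+1}$ are within $\eta/j$ of $b_j$ and $b_{j+1}$, and concatenate the arcs from $b_{l_j,j}$ to $b_{l_j,j+1}$. We obtain a pair $(\bar\xi,\bar w)$ on $[0,\infty)$ that solves \eqref{free} between jumps. The jumps are at least one unit of time apart, the $j$-th jump has size at most $2\eta/j$, and $|\bar\xi|\ge\rho_j$ on the $j$-th arc.

Let $E:=\{t:|h_0(\bar\xi(t))|\le C_0\}$. By Lemma \ref{lem:strip}, the measure of $E\cap[t,t+1]$ tends to $0$ as $t\to\infty$. It is at most $\eta$ for all $t$ if $\rho_1$ was chosen large enough.

Fix $\kappa$ such that $A_r+e_1\kappa^T$ is Hurwitz. Start \eqref{sys} from a state with $\xi(0)=\bar\xi(0)$, put $\zeta:=\xi-\bar\xi$, and apply $u=\nu+d$ with
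\[
d:=\kappa^T\zeta+F(\bar\xi,w(y))-F(\xi,w(y)).
\]
The resulting equation is globally Lipschitz in the state. Its solution exists for all $t\ge0$ and defines a signal $d(t)$ with $|d|\le C|\zeta|$. Between jumps,
\[
\dot\zeta=(A_r+e_1\kappa^T)\zeta+e_1\big(F(\bar\xi,w(y))-F(\bar\xi,\bar w)\big).
\]
The last term is bounded by $2U$, and it vanishes outside $E$ by (B). The variation of constants formula, with the jumps included, gives $\zeta(t)\to0$ and $|\zeta|\le C\eta$, where $C$ does not depend on $\eta$. So $d$ vanishes at infinity and is as small as we wish, while $|\xi(t)|\to\infty$. This contradicts the assumption.
\end{proof}

\begin{propo}\label{prop:two}
If $g=2$, then $\nu$ does not tolerate disturbances.
\end{propo}

\begin{proof}
Suppose that it does. Then all trajectories are bounded, and $K$ lies in a ball of some radius $M>0$. Let $c,c'$ be given by Proposition \ref{prop:drift}. Fix $T_0\ge1$ with $c'-cT_0\le-2$, and let $M_2:=\max(M,U)+1$.

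We prove the following claim. \emph{For every small $\eps>0$ there is $P(\eps)$ such that any state with $\xi\in K$, $Y=0$ and $|\dot Y|=\rho\ge P(\eps)$ can be steered to a state with $\xi\in K$, $Y=0$ and $|\dot Y|\ge\rho+1$ by a disturbance satisfying $|d|\le C\eps$.}

We treat the case $\dot Y=\rho$, the other being symmetric. The constants in $C$ and $O(\cdot)$ do not depend on $\eps$, $\rho$ or the state, while those in $O_\eps(\cdot)$ may depend on $\eps$. We use the following observation twice. If we add a function $f$ to $y_r$, and accordingly $f^{(j)}$ to $y_{r-j}$ for $j\le r$, then $u-F(\xi,w_+)$ changes by at most $C\max_{0\le j\le r}|f^{(j)}|$.

\smallskip
\emph{Step 1: making the mean deceleration constant.} Since $K$ is bounded, there is $N=N(\eps)$ such that, among any $N+1$ points of $K$, two are within distance $\eps$. Follow the $+$-frozen trajectory from any $\xi_0\in K$, and choose $0\le l<l'\le N$ with $|\xi(lT_0)-\xi(l'T_0)|\le\eps$. On $[l'T_0-1,l'T_0]$, add to $y_r$ the Hermite interpolation polynomial that leaves $\xi(l'T_0-1)$ unchanged and moves $\xi(l'T_0)$ to $\xi(lT_0)$. This polynomial and its derivatives are $O(\eps)$, and no correction is needed if $r=0$. Then repeat the arc over $[lT_0,l'T_0]$ periodically.

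The resulting curve $\hat\xi$ starts at $\xi_0$, lies in $K$ at all multiples of $T_0$, and is generated by an input $F(\hat\xi,w_+)+O(\eps)$. By the choice of $T_0$, the integral of $\hat y_r$ over a period is at most $-2(l'-l)+O(\eps)$. Consequently, for small $\eps$,
\begin{equation}\label{mean}
\int_0^t\hat y_r=-at+O_\eps(1)\quad(t\ge0),\qquad\text{for some }a\in[1/T_0,M_2].
\end{equation}

\emph{Step 2: adding energy.} Put $Z(s):=\rho^{-2}Y(\rho s)$, so that $Z'(0)=1$ and $Z''=y_r$. First apply $d=0$ for $0\le s\le\eps^2$. We reach a state with
\[
\xi=\xi_0\in K,\qquad Z=Z_0=\eps^2+O(\eps^4),\qquad Z'=v=1+O(\eps^2).
\]
Reset the time to zero. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/M_2,\infty)$. Continue the solution of \eqref{sysy} by prescribing
\[
y_r(t):=\hat y_r(t)+\eps\chi''(t/\rho).
\]
For $\rho\ge1$, the corresponding input is $F(\xi,w_+)+O(\eps)$. By \eqref{mean}, on bounded intervals $Z$ is within $O_\eps(1/\rho)$, in the $C^1$ norm, of
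\[
Z_*(s):=Z_0+vs-as^2/2+\eps\chi(s).
\]
Let $s_*:=(v+\sqrt{v^2+2a\eps})/a$, which is $O(1)$. Since $v\ge1/2$ and $a\le M_2$, we have $s_*>1/M_2$ and $vs-as^2/2\ge0$ on $[0,1/M_2]$. It follows that
\[
Z_*\ge Z_0\ \text{ on }[0,s_*],\qquad Z_*(s_*)=Z_0,\qquad Z_*'(s_*)=-\sqrt{v^2+2a\eps}.
\]
We stop at the first multiple of $T_0$ after $t=\rho s_*$. For large $\rho$, we have $h\ge\eps^2\rho^2/2-O(\rho)\ge C_0$ until then. By (A), the input that we used is indeed $\nu+d$ with $|d|\le C\eps$. At the stopping time, for large $\rho$,
\[
\xi\in K,\qquad 0<Z\le2\eps^2,\qquad Z'\le-\sqrt{1+2\eps/T_0}+O(\eps^2).
\]
Now apply $d=0$ again. As $|Z''|\le M_2$, the function $Z$ reaches $0$ after a rescaled time $O(\eps^2)$. At that moment $\xi\in K$ and, for small $\eps$, $|Z'|\ge1+\eps/(2T_0)$. This proves the claim.

\smallskip
To conclude, take $\eps_j\downarrow0$ with $\eps_1$ as small as we wish, and start from $\xi=0$, $Y=0$, $\dot Y=P(\eps_1)$. For $j=1,2,\dots$, apply the claim with $\eps_j$ at least once, and until $|\dot Y|\ge P(\eps_{j+1})$. Then $\dot Y$ is unbounded. The total time is infinite because $\ddot Y$ is bounded. The disturbance satisfies $|d|\le C\eps_1$ and $d(t)\to0$, which is a contradiction.
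\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\emph{Item (i).} We work in the sampled setting, with $\delta_1,\delta_2,\varrho$ as in the definition. All trajectories are bounded. If $r_m<n$, then $\nu$ does not depend on $x_1$. Adding a large constant to $x_1$ along a trajectory would then contradict the bound $\varrho$. Hence $r_m=n$.

Suppose that some gap is at least $3$, and split the feedback at that level. It suffices to verify the assumption of Proposition \ref{prop:three}, which is void if $r=0$. Let $r\ge1$. The idea is to sample only at times when the outer levels cannot see the inner ones.

By Lemma \ref{lem:strip} with $T=\delta_2$ and $\eta=(\delta_2-\delta_1)/2$, if $|\xi(t_l)|$ exceeds a certain constant, the next period can be chosen so that $|h_0(\xi(t_{l+1}))|\ge C_0$. Otherwise $|\xi(t_{l+1})|$ is at most a constant $R$, which we take larger than $\varrho$. Every initial state therefore has a trajectory such that
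\begin{equation}\label{blind}
|\xi(t_l)|>R\ \Longrightarrow\ |h_0(\xi(t_l))|\ge C_0,\qquad l\ge1 .
\end{equation}
We claim that $\xi$ is uniformly bounded over the trajectories that satisfy \eqref{blind} and $\xi(0)=0$.

Suppose not. In a bounded number of steps from the ball of radius $R$, the vector $\xi$ stays in a bounded set. So, for every $N$, one of these trajectories has an index $l$ with
\[
|\xi(t_l)|\le R<|\xi(t_{l+j})|,\qquad 1\le j\le N .
\]
The points $\xi(t_{l+1})$ lie in a bounded set independent of $N$. By \eqref{blind} and (B), the input during the next $N$ steps is $F(\xi(t_{l+j}),w_+)$. Shift $t_{l+1}$ to $0$, normalize $y_{r+1}(0)=0$, and let $N\to\infty$. By compactness, there is a $+$-frozen trajectory with $|\xi|\ge R$ and $|h_0(\xi)|\ge C_0$ at all sampling instants. By (B) again, it becomes a trajectory when the other coordinates are defined by integration. This contradicts $R>\varrho$ and proves the claim.

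Proposition \ref{prop:three} now gives an unbounded trajectory, which is impossible. So all gaps are at most $2$, and $n=g_1+\dots+g_m\le2m$.

\medskip
\emph{Item (ii).} We work in the continuous setting, where all trajectories are bounded. Suppose that $r_m<n$. Take a trajectory, add $f(t):=\eps\log(1+t)$ to $x_1$, and add $f^{(j)}$ to $x_{j+1}$ for $1\le j<n$. Since $\nu$ is Lipschitz and does not depend on $x_1$, we obtain an unbounded solution with $|d(t)|\le C\eps/(1+t)$. This is excluded for small $\eps$, so $r_m=n$.

A gap equal to $2$ is excluded by Proposition \ref{prop:two}. At a gap of $3$ or more, Proposition \ref{prop:K} shows that $K$ is bounded, and Proposition \ref{prop:three} then gives an unbounded trajectory. So all gaps are at most $1$, and $n\le m$.

\medskip
\emph{Item (iii).} Let $\mathcal N$ be the subspace of vectors $v$ such that $\nu(x+sv)=\nu(x)$ for all $x\in\R^n$ and $s\in\R$. It contains every vector orthogonal to all the $k_i$. Fix $v\in\mathcal N$, $x$ and $s$. For small $t>0$, the solution starting from $x+(s/t)v$ is, at time $t$, equal to $x+(s/t)v+sJ_nv+O(t)$. The rate bound gives
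\[
|\nu(x+sJ_nv+O(t))-\nu(x)|\le Ct .
\]
Letting $t\to0$ shows that $J_nv\in\mathcal N$. If $\mathcal N\ne\{0\}$, it therefore contains $e_1$, and all points of $\R e_1$ are equilibria. This contradicts asymptotic stability. \qed

\subsection{Proof of Theorem \ref{th:upper}}

After multiplication by a constant, each $\sigma_i$ is the identity on some interval $[-\Lambda_i,\Lambda_i]$ and is constant beyond some $S_i$. Let $D:=d/dt$. Put $\pi_i:=D+1$ if $g_i=1$, and $\pi_i:=D^2+D+1$ if $g_i=2$. With $r_i=g_1+\dots+g_i$, define
\[
q_i:=\pi_1\cdots\pi_{i-1}\,y_{r_i},\qquad z_i:=(\pi_i-D^{g_i})q_i,\qquad L_i:=z_1+\dots+z_i,\qquad L_0:=0 .
\]
For $i\ge1$, these are linear forms of order $r_i$ with leading coefficient $1$, by \eqref{sysy}. The $q_i$, together with the $\dot q_i$ for which $g_i=2$, form a triangular system of coordinates. An induction on $i$ gives
\begin{equation}\label{coord}
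q_i^{(g_i)}=u+L_{i-1},\qquad \pi_1\cdots\pi_i\,y_{r_i}=u+L_i .
\end{equation}
In particular, $u=-L_i$ exponentially stabilizes the first $r_i$ equations of \eqref{sysy}.

Let $\tau(t)$ be the last sampling instant not after $t$, for periods at most $\delta$. In continuous time, let $\tau(t)=t$. For small $\delta$, the solutions of
\begin{equation}\label{lin}
\dot\zeta(t)=A_{r_i}\zeta(t)-e_1L_i(\zeta(\tau(t)))
\end{equation}
satisfy $|\zeta(t)-\zeta(\tau(t))|\le C\delta|\zeta(t)|$. A quadratic Lyapunov function then shows that they decay exponentially, uniformly in the sampling instants.

Let $\eta_i\le\min(1,\Lambda_i/3)$ be given by Lemma \ref{lem:block} for $\sigma_i$, $g_i$ and $\beta=\Lambda_i/3$. Choose positive numbers $\eps_i$ with $\eps_1\sup|\sigma_1|\le R_0$ and $\eps_{i+1}\sup|\sigma_{i+1}|\le\eta_i\eps_i$. Set $\psi_i(s):=\eps_i\sigma_i(s/\eps_i)$ and
\[
\nu:=-\psi_1\big(z_1+\psi_2(z_2+\dots+\psi_m(z_m))\big).
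\]
This feedback has the required form, with $k_i^Tx=z_i/\eps_i$, and it has the required gaps and amplitude.

We show by induction on $i$ that, if $\delta$ is small enough, every solution eventually satisfies
\begin{equation}\label{capture}
|q_j|+|z_j|\le2\eps_j\Lambda_j/3,\qquad 1\le j\le i .
\end{equation}
Assume this for $i-1$, and move the time origin to a sampling instant after which it holds. Then $\psi_1,\dots,\psi_{i-1}$ act as the identity, and $\xi:=(y_1,\dots,y_{r_{i-1}})$ is bounded by a constant independent of $\delta$ and of the solution. By \eqref{coord}, the function $q:=q_i/\eps_i$ solves \eqref{block} with $|\omega|\le\eta_i$ and
\[
f(t)=L_{i-1}\big(\xi(t)-\xi(\tau(t))\big)/\eps_i=O(\delta).
\]
For $i=1$, we have $f=0$. For $i>1$, consider an interval $I$ on which $|z_i|\ge\eps_i(S_i+1)$. The output of $\psi_i$ is a constant $\gamma$ on $I$. From the first sampling instant in $I$ on, $\zeta:=\xi+\gamma e_{r_{i-1}}$ solves \eqref{lin} with index $i-1$, and $|f|\le C\delta|\zeta|$. Exponential decay gives $\int_I|f|\le C\delta$, whatever the length of $I$. So Lemma \ref{lem:block} applies for small $\delta$ and yields \eqref{capture}.

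For $i=m$, the closed loop eventually coincides with \eqref{lin}, so the state tends to $0$. It also coincides with \eqref{lin} near the origin, which gives stability. Finally, let all $g_i$ equal $1$ and let $u=\nu(x)+d$ with $|d|\le\min_i\eta_i\eps_i$. The same induction applies with $\tau(t)=t$ and $f=d/\eps_i$, and \eqref{capture} shows that the state is bounded. \qed

\section{Example}\label{sec:ex}

The triple integrator is stabilized in \cite{LCC} with three levels. Let $\sigma$ be a saturation with slope $1$ at the origin. The construction above, with gaps $(1,2)$, gives the two-level feedback
\[
\nu(x)=-\sigma\Big(x_3+\eps\,\sigma\big((x_1+2x_2+x_3)/\eps\big)\Big).
\]
For small $\eps>0$, it is globally stabilizing, both in continuous time and under fast enough sampling.

The saved level has a cost. At the state $(-2\lambda,\lambda,0)$, one finds $u=0$ and $\dot u=-\lambda$, so the rate is unbounded. By Proposition \ref{prop:two}, arbitrarily small vanishing disturbances also produce unbounded solutions. Theorem \ref{th:lower} shows that no other choice of gains or limiters removes either defect at depth two. It also shows that, under variable sampling, two levels cannot stabilize five integrators, whereas by Theorem \ref{th:upper} they can stabilize four.

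\section{Conclusion}\label{sec:concl}

For nested feedbacks made of Lipschitz functions that are constant for large arguments, one level can take charge of at most two new integrators under variable sampling, and of at most one under small disturbances. Both limits are attained. The depth $n$ used in \cite{Teel,LCC} is therefore optimal as soon as disturbances must be tolerated, and it is also optimal under a rate constraint.

Two questions remain open. The first is whether the bound $\lceil n/2\rceil$ holds in ideal continuous time (Remark \ref{rem:ideal}). The second is whether the bounds in items (i) and (ii) of Theorem \ref{th:lower} hold for networks of saturations that are not nested, such as the linear combinations of \cite{SSY}.

\end{document}
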